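# A SHORT CONVERGENCE PROOF FOR TRUST REGION ALGORITHMS WITH AVERAGED RATIOS

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Xu introduced trust region (TR) algorithms whose radius is controlled by a weighted mean of the last $m$ reduction ratios. We give a short, self-contained proof of their convergence theorem. Suppose that the gradient is uniformly continuous (for example, Lipschitz), the trial steps give sufficient model reduction, the function values at the iterates are bounded below, and the norms of the Hessian approximations grow at most linearly. Then the gradient norms cannot stay bounded away from zero. Powell's summability lemma, on which the original proof rests, is not needed. If the conclusion failed, the radius would be bounded below by a multiple of $1/k$ and would also decay geometrically.

*Key words:* trust region method, global convergence, unbounded Hessian approximations, unconstrained optimization.

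## 1. Introduction

Let $f:R^n\to R$ be differentiable. A trust region (TR) algorithm for the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

keeps an iterate $x_k$, a symmetric matrix $B_k$ and a radius $\Delta_k>0$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the 2-norm. The trial step $s_k$ is a feasible approximate solution of

$$\min\ \phi_k(d)=g_k^Td+\tfrac12 d^TB_kd \qquad \text{s.t.}\quad \|d\|\le\Delta_k. \tag{1.2}$$

Its quality is measured by

$$r_k=\frac{f_k-f(x_k+s_k)}{P_k},\qquad P_k=\phi_k(0)-\phi_k(s_k). \tag{1.3}$$

The classical method chooses $\Delta_{k+1}$ from $r_k$. Dai and Xu [3] use instead

$$\bar r_k=\sum_{i=1}^{\min\{k,m\}}w_{ki}\,r_{k-i+1},\qquad w_{ki}\ge 0,\quad \sum_{i=1}^m w_{ki}=1, \tag{1.4}$$

where $m\ge1$ is a fixed integer. Their main result [3, Theorem 3.4] extends to this rule the convergence theorem of Powell [6], which allows

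$$\|B_k\|\le c_2+c_3k,\qquad k=1,2,\dots. \tag{1.5}$$

The proof in [3] quotes a lemma that goes back to [6]. For a nondecreasing sequence $M_k$ with $\Delta_k\ge\tau/M_k$, this lemma deduces the convergence of $\sum_k 1/M_k$ from that of the subseries over the iterations that do not reduce the radius. The usual proof of the lemma splits the indices $k$ according to the proportion of such iterations up to $k$. It bounds one part by a geometric series, and the other by reindexing it against several copies of the subseries.

For methods based on a single ratio, convergence under the weaker condition $\sum_k 1/(1+\max_{i\le k}\|B_i\|)=\infty$ is treated by Toint [9] and by Grapiglia, Yuan and Yuan [5]; see also [2, Section 8.4]. The recent framework of Rieussec and Bastin [8] again quotes Powell's lemma, as its Lemma 3.3. Powell [7] proves termination for a wide class of methods under (1.5), and Diouane, Habiboullah and Orban [4] give complexity bounds.

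We prove the theorem of Dai and Xu without that lemma or any substitute for it. Suppose that the gradients stay away from zero. Then $\Delta_k$ is at least a multiple of $1/k$, so every iteration that does not reduce the radius comes with a decrease of $f$ of order at least $1/k$. After a late enough iteration there is very little decrease left, so such iterations form an arbitrarily small fraction of the total. The radius therefore decays geometrically, which contradicts its lower bound.

The ingredients are known. The estimate of the ratio for small radii is standard [1, Lemma 2.3.3], and the lower bound on the radius follows [6] and [3]. The use of one ratio from the last $m$ is taken from [3]. Bounding the radius by a product of update factors is also standard [1, Lemma 2.3.1]. Discarding an initial segment is the familiar way to show that a set of integers with a convergent sum of reciprocals has density zero, a case of Kronecker's lemma. Our contribution is the shorter proof obtained by combining them. We have not compared it line by line with the analyses in [4, 7], and we claim no priority for the density idea itself.

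Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes.

## 2. The Algorithm

The following is the method of [3], with stopping tolerance zero.

**Algorithm 2.1**

*Step 1.* Choose $x_1$, $\Delta_1>0$, a symmetric matrix $B_1$, and constants $0<\tau_3<\tau_4<1<\tau_1$ and $0<\tau_2<1$. Set $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise compute a trial step $s_k$ for (1.2), with $\|s_k\|\le\Delta_k$.

*Step 3.* Select the weights and evaluate (1.3) and (1.4). Put $x_{k+1}=x_k+s_k$ if $r_k>0$, and $x_{k+1}=x_k$ otherwise. Take

$$\Delta_{k+1}\in\begin{cases}[\tau_3\Delta_k,\ \tau_4\Delta_k] & \text{if }\bar r_k<\tau_2,\\ [\Delta_k,\ \tau_1\Delta_k] & \text{if }\bar r_k\ge\tau_2.\end{cases} \tag{2.1}$$

*Step 4.* Select a symmetric matrix $B_{k+1}$, increase $k$ by one, and return to Step 2.

## 3. Convergence of TR Algorithm 2.1

As in [3], the trial steps are required to satisfy the sufficient reduction condition

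$$P_k\ge c_1\|g_k\|\min\Big[\Delta_k,\ \frac{\|g_k\|}{\|B_k\|}\Big] \tag{3.1}$$

for some constant $c_1>0$, where the quotient is $+\infty$ if $B_k=0$. Thus $P_k>0$ and $\{f_k\}$ is nonincreasing. For $k\ge m$, the number $\bar r_k$ is a convex combination of the ratios $r_j$ with $j\in W_k=\{k-m+1,\dots,k\}$.

**Lemma 3.1.** *Let $\nabla f$ be uniformly continuous, let (3.1) hold, and suppose that $\|g_k\|\ge\delta>0$ for all $k$. Let $\{M_k\}$ be any nondecreasing sequence with $M_k\ge1+\|B_k\|$. Then there are constants $\tau,\gamma>0$ such that*

$$\Delta_k\ge\tau/M_k\qquad\text{for all }k, \tag{3.2}$$

$$f_{k-m+1}-f_{k+1}\ge\gamma/M_k\qquad\text{whenever }k\ge m\text{ and }\bar r_k\ge\tau_2. \tag{3.3}$$

*Proof.* Put $\sigma=c_1(1-\tau_2)\delta$. Choose $0<\kappa\le\min[\delta,\sigma]$ such that $\|\nabla f(x)-\nabla f(y)\|\le\sigma/2$ whenever $\|x-y\|\le\kappa$. If $\Delta_j\le\kappa/M_j$, then $P_j\ge c_1\delta\Delta_j$ by (3.1), and the mean value theorem gives

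$$(1-r_j)P_j=f(x_j+s_j)-f_j-\phi_j(s_j)\le\tfrac12\sigma\Delta_j+\tfrac12\|B_j\|\Delta_j^2\le\sigma\Delta_j\le(1-\tau_2)P_j.$$

Hence $r_j<\tau_2$ implies $\Delta_j>\kappa/M_j$.

Put $\tau=\tau_3^m\min[\kappa,M_1\Delta_1]$. No iteration multiplies the radius by less than $\tau_3$, so (3.2) holds for $k\le m$. Suppose that it holds for some $k\ge m$. If $\bar r_k\ge\tau_2$, then $\Delta_{k+1}\ge\Delta_k\ge\tau/M_{k+1}$. Otherwise $r_j<\tau_2$ for some $j\in W_k$, and

$$\Delta_{k+1}\ge\tau_3^m\Delta_j>\tau_3^m\kappa/M_j\ge\tau/M_{k+1}.$$

This proves (3.2).

Finally, if $k\ge m$ and $\bar r_k\ge\tau_2$, then $r_j\ge\tau_2$ for some $j\in W_k$, and step $j$ is accepted. By (3.1), (3.2) and $\tau\le\delta$,

$$f_{k-m+1}-f_{k+1}\ge f_j-f_{j+1}\ge\tau_2P_j\ge\tau_2c_1\delta\tau/M_k.$$

This is (3.3) with $\gamma=\tau_2c_1\delta\tau$. □

The next result contains Theorem 3.4 of [3], since a Lipschitz gradient is uniformly continuous.

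**Theorem 3.2.** *Let $f$ be differentiable with a uniformly continuous gradient, and apply Algorithm 2.1 with any $m\ge1$ and any weights satisfying (1.4). If (1.5) and (3.1) hold and $\{f_k\}$ is bounded below, then either $g_k=0$ for some $k$, or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise $\inf_k\|g_k\|>0$, and Lemma 3.1 applies with $M_k=Ck$, where $C=1+|c_2|+|c_3|$. Let $f_*=\lim f_k$. Choose $\epsilon>0$ so small that

$$\theta=\tau_4(\tau_1/\tau_4)^{\epsilon}<1,$$

and then choose $K\ge m$ so large that $f_{K-m+1}-f_*\le\epsilon\gamma/(mC)$.

For $N>K$, let $q$ be the number of indices $k\in[K,N)$ with $\bar r_k\ge\tau_2$. By (3.3) and telescoping,

$$\frac{q\gamma}{CN}\le\sum_{k=K}^{N-1}(f_{k-m+1}-f_{k+1})\le m(f_{K-m+1}-f_*)\le\frac{\epsilon\gamma}{C}.$$

Thus $q\le\epsilon N$. Now (3.2) and (2.1) give

$$\frac{\tau}{CN}\le\Delta_N\le\Delta_K\,\tau_1^{\,q}\,\tau_4^{\,N-K-q}\le\Delta_K\tau_4^{-K}\,\theta^N,$$

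which is false for large $N$. □

**Remark 3.1.** The lemmas of [3] also yield convergence when (1.5) is weakened to

$$\sum_{k=1}^\infty\frac1{M_k}=\infty,\qquad M_k=1+\max_{i\le k}\|B_i\|. \tag{3.4}$$

This extension, too, follows from Lemma 3.1 in a few lines. Keep the other hypotheses of Theorem 3.2, suppose that $\inf_k\|g_k\|>0$, and put

$$t_k=\tau/M_k\le\Delta_k,\qquad V_k=t_k\big(1+\log(\Delta_k/t_k)\big)>0.$$

The function $t\mapsto t(1+\log(\Delta_k/t))$ increases on $(0,\Delta_k]$, and $t_{k+1}\le t_k$. Therefore, for $k\ge m$,

$$V_{k+1}-V_k\le t_{k+1}\log\frac{\Delta_{k+1}}{\Delta_k}\le t_{k+1}\log\tau_4+\lambda(f_{k-m+1}-f_{k+1}),$$

where $\lambda=(\tau/\gamma)\log(\tau_1/\tau_4)$. The second inequality follows from (2.1) if $\bar r_k<\tau_2$, and from (2.1) and (3.3) otherwise. Summing over $k\ge m$ gives

$$\log(1/\tau_4)\sum_{k>m}t_k\le V_m+\lambda m(f_1-f_*)<\infty,$$

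contrary to (3.4).

**Remark 3.2.** We used (1.4) only through the inequalities $\min_{j\in W_k}r_j\le\bar r_k\le\max_{j\in W_k}r_j$ for $k\ge m$. The proof therefore applies equally to the median, minimum or maximum of the last $m$ ratios. The recursive average suggested in [3, Remark 3.2] has unbounded memory. It lies outside the main theorem of [3], and we make no claim about it.

## 4. Conclusions

The convergence theorem of Dai and Xu has been proved for all their parameters and weights, with the Lipschitz condition on the gradient relaxed to uniform continuity. The proof consists of a lower bound on the radius and one count of iterations, and it quotes no result from the trust region literature. The case $m=1$ gives the corresponding theorem for the classical update. Since the algorithm is unchanged, we refer to [3] for numerical experiments.

## References

[1] C. Cartis, N.I.M. Gould and Ph.L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

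[2] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[3] Y.H. Dai and D.C. Xu, A new family of trust region algorithms for unconstrained optimization, *Journal of Computational Mathematics*, **21**(2003), 221-228.

[4] Y. Diouane, M.L. Habiboullah and D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, arXiv:2408.06243, 2024.

[5] G.N. Grapiglia, J. Yuan and Y. Yuan, On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization, *Mathematical Programming*, **152**(2015), 491-520.

[6] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Mathematical Programming*, **29**(1984), 297-303.

[7] M.J.D. Powell, On the convergence of a wide range of trust region methods for unconstrained optimization, *IMA Journal of Numerical Analysis*, **30**(2010), 289-301.

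[8] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[9] Ph.L. Toint, Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space, *IMA Journal of Numerical Analysis*, **8**(1988), 231-252.
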